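# A short proof of the optimal allocation theorems for $2^K$ factorial designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precision of a factorial experiment depends on how its units are divided among the treatment combinations. Ravichandran, Pashley, Libgober and Dasgupta found A-, D- and E-optimal divisions for randomization-based inference under complete randomization, block randomization and cost constraints. Earlier proofs of these results treat the three criteria separately. We show that all three can be read from one line, obtained by averaging the inequality $\log x\le x-1$ with the proposed allocation as weights. The same line gives uniqueness and covers costs, and one use of the concavity of the logarithm carries it to blocks. As a by-product, we find the D- and E-optimal block allocations without any homoscedasticity condition.

## 1. Introduction

A $2^K$ factorial experiment studies $K$ two-level factors by assigning each unit to one of $2^K$ treatment combinations. In randomization-based inference the potential outcomes are fixed, and only the assignment is random (Dasgupta et al. 2015; Lu 2016). Ravichandran et al. (2023), henceforth RPLD, asked how large the treatment groups should be in this setting. Under complete randomization, they showed that A-optimal group sizes are proportional to the standard deviations of the potential outcomes, D-optimal sizes are equal, and E-optimal sizes are proportional to the variances. They also obtained versions with blocks and with costs.

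Such allocation problems have a long history. The A-optimal rule is that of Neyman (1934), and its derivation from the Cauchy–Schwarz inequality is classical (Stuart 1954). Model-based relatives appear in Pukelsheim and Torsney (1991), Fackle-Fornius and Nyquist (2015) and, with covariates, Rosa (2019).

For complete randomization, RPLD use Lagrange multipliers for the A- and D-criteria and a perturbation argument for the E-criterion. The shortest earlier treatment we know is that of Baldi Antognini et al. (2026, Theorem 5.1), who meet the same problems in response-adaptive randomization. They solve the first by Cauchy–Schwarz and treat the other two separately, as a product problem and a minimax problem. For blocks, the only proof we know is that of RPLD. It solves one system of Lagrange equations for the A-criterion and two for the D-criterion, and uses two further lemmas for the E-criterion.

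Our approach is to divide the eigenvalues of a competing design by those of the proposed design. The three criteria then become the arithmetic mean, the geometric mean and the maximum of these ratios, *with the proposed allocation itself as weights*. One comparison of means therefore settles all three. For complete randomization, where the earlier proofs are already short, this replaces three arguments by one. For blocks, it replaces several pages by one paragraph.

Section 2 fixes the notation. Sections 3, 4 and 5 state the results for completely randomized designs, block designs and cost constraints, and Section 6 closes with a discussion. Theorems 1–3 are those of RPLD, with the same numbering and with uniqueness made explicit. Complete proofs are in Supplementary Material A.

## 2. Factorial experiments and potential outcomes

There are $N$ units and $J=2^K$ treatment combinations $\mathbf z_1,\dots,\mathbf z_J\in\{-1,1\}^K$. Unit $i$ has potential outcome $Y_i(j)$ under combination $j$. Let $S_j^2$ be the variance of $Y_1(j),\dots,Y_N(j)$, with divisor $N-1$.

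The $J\times J$ model matrix $\mathbf L$ has a row for each combination $j$ and a column for each subset $F\subseteq\{1,\dots,K\}$, with entry $\prod_{k\in F}z_{jk}$. Rows $j$ and $l$ have inner product $\prod_k(1+z_{jk}z_{lk})$, so $\mathbf L\mathbf L^{\mathrm T}=J\mathbf I$. Hence, for a diagonal matrix $\mathbf A$,

$$
\mathbf L^{\mathrm T}\mathbf A\mathbf L=\mathbf L^{-1}(J\mathbf A)\mathbf L
\quad\text{has eigenvalues}\quad JA_{11},\dots,JA_{JJ}. \tag{1}
$$

The factorial effects are estimated by $2^{-(K-1)}\mathbf L^{\mathrm T}\bar{\mathbf y}$, where $\bar{\mathbf y}$ is the vector of observed group means.

As in the theorems of RPLD, allocation proportions are real numbers. We take proportions and variances to be positive. Zero variances are handled at the end of Supplementary Material A.

## 3. Optimal designs under complete randomization

An *allocation* is a positive vector $p$ with $\sum_jp_j=1$, and it assigns $N_j=Np_j$ units to combination $j$. Apart from a constant factor and an unidentifiable term free of $p$, the covariance matrix of the estimator is (Lu 2016)

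$$
\widetilde{\mathbf V}=\mathbf L^{\mathrm T}\operatorname{diag}(S_1^2/N_1,\dots,S_J^2/N_J)\,\mathbf L .
$$

An allocation is A-, D- or E-optimal if it minimizes, respectively, the trace, the determinant or the largest eigenvalue of $\widetilde{\mathbf V}$. By (1), these are the sum, the product and the maximum of

$$
\nu_j(p)=\frac{J}{N}\,\frac{S_j^2}{p_j},\qquad j=1,\dots,J. \tag{2}
$$

**Theorem 1.** Under complete randomization each criterion has exactly one optimal allocation:

- (a) for A-optimality, $p_j=S_j/\sum_lS_l$;
- (b) for D-optimality, $p_j=1/J$;
- (c) for E-optimality, $p_j=S_j^2/\sum_lS_l^2$.

**Remark 1.** The proof consists of the chain (5) below, whose first three members correspond to parts (c), (a) and (b). The chain itself is classical. It is the comparison of weighted means (Hardy et al. 1952), and its last step is the usual proof of Gibbs' inequality. Our contribution is the choice of ratios and weights that makes it answer all three questions.

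## 4. Optimal allocation under block randomization

Suppose that the units form $H$ blocks of sizes $M_1,\dots,M_H$, randomized independently. An allocation is now a positive array $p=(p_{h,j})$ with $\sum_jp_{h,j}=1$ for every $h$. It assigns $M_{h,j}=M_hp_{h,j}$ units of block $h$ to combination $j$. The criteria are applied to

$$
\widetilde{\mathbf V}_{\rm blk}=\mathbf L^{\mathrm T}\operatorname{diag}\Bigl(\sum_h\frac{M_h^2}{N^2}\frac{S_{h,j}^2}{M_{h,j}}\Bigr)_{j=1}^J\mathbf L ,
$$

where $S_{h,j}^2$ is the variance of the potential outcomes under combination $j$ in block $h$. By (1), the eigenvalues are

$$
\nu_j(p)=\frac{J}{N^2}\sum_h\frac{M_hS_{h,j}^2}{p_{h,j}}. \tag{3}
$$

### 4.1. Optimal designs in closed form

RPLD consider two restrictions on the variances.

**Condition 1** (Within-block homoscedasticity, WBH). $S_{h,j}^2$ depends only on $h$.

**Condition 2** (Between-block homoscedasticity, BBH). $S_{h,j}^2$ depends only on $j$.

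**Theorem 2.** Under block randomization:

- (a) the unique A-optimal allocation is $p_{h,j}=S_{h,j}/\sum_lS_{h,l}$;
- (b) under WBH or BBH, the unique D-optimal allocation is $p_{h,j}=1/J$;
- (c) under WBH, the unique E-optimal allocation is $p_{h,j}=1/J$.

**Remark 2.** We obtain part (c) directly from part (b). The principle used, that a D-optimal design with equal eigenvalues is also E-optimal, is familiar from the theory of symmetrical designs (e.g., Kiefer 1958).

### 4.2. Optimal designs for arbitrary variances

For the cases outside Theorem 2, RPLD search for D- and E-optimal designs with a greedy algorithm. Our argument determines the optimal proportions in these cases too. The result below is not used in the proofs of Theorems 1–3.

Let $\mathbf G$ be the $J\times J$ matrix with entries $G_{jl}=\sum_hM_hS_{h,j}S_{h,l}$. For a positive vector $\mathbf t$, define the allocation

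$$
q_{h,j}=\frac{S_{h,j}t_j}{\sum_lS_{h,l}t_l}. \tag{4}
$$

**Proposition 1.** For arbitrary positive variances:

- (a) there is a positive $\mathbf t$ with $t_j(\mathbf G\mathbf t)_j=1$ for all $j$, and for this $\mathbf t$, (4) is the unique D-optimal allocation;
- (b) the largest eigenvalue $\rho$ of $\mathbf G$ has a positive eigenvector $\mathbf t$, and for this $\mathbf t$, (4) is the unique E-optimal allocation, with criterion value $J\rho/N^2$.

**Remark 3.** Under BBH, write $S_{h,j}=s_j$. Then $\mathbf G=N\mathbf s\mathbf s^{\mathrm T}$, so $\mathbf t=\mathbf s$ in part (b). The E-optimal allocation is therefore proportional to the variances in every block.

**Remark 4.** Eigenvector solutions to allocation problems were developed in survey sampling by Niemiro and Wesołowski (2001) and Wesołowski and Wieczorkowski (2015). They use Lagrange multipliers to obtain the best common precision for several subpopulations under one or two overall sample size constraints. Part (b) is an analogue with one constraint per block. The equations in part (a) are a symmetric matrix scaling problem (Sinkhorn 1964; Marshall and Olkin 1968).

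As an example, take the fifth setting in Table 2 of RPLD. It has two blocks of 40 units, with variances $(1,2,3,4)$ and $(4,3,2,1)$. The two vectors of standard deviations have equal length, so their sum is the leading eigenvector of $\mathbf G$. The E-optimal group sizes in the first block are

$$
\frac{40}{14+2\sqrt6}\,\bigl(3,\;2+\sqrt6,\;3+\sqrt6,\;6\bigr)\approx(6.35,\;9.42,\;11.53,\;12.70),
$$

and the order is reversed in the second block. The integer optima that RPLD found by exhaustive search have first-block sizes $(6,10,11,13)$ and $(6,9,12,13)$.

## 5. Optimal allocation under cost constraints

Return to complete randomization, and suppose that a unit assigned to combination $j$ costs $C_j>0$. The constraint $\sum_jN_j=N$ is replaced by a budget constraint $\sum_jC_jN_j\le C$. Let $\pi_j=C_jN_j/C$ be the share of the budget spent on combination $j$.

**Theorem 3.** Among positive vectors $\pi$ with $\sum_j\pi_j\le1$, each criterion has exactly one optimum:

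- (a) for A-optimality, $\pi_j=S_j\sqrt{C_j}\big/\sum_lS_l\sqrt{C_l}$;
- (b) for D-optimality, $\pi_j=1/J$;
- (c) for E-optimality, $\pi_j=S_j^2C_j\big/\sum_lS_l^2C_l$.

## 6. Discussion

The results above have a common cause. Any move away from the proposed allocation increases a weighted geometric mean of the eigenvalues. Since the proofs compare the proposed allocation with every competitor directly, Theorems 1–3 need no stationarity equations and no separate argument that a minimum exists.

We have not treated integer group sizes. For that problem, the optimal values obtained here are lower bounds against which the greedy designs of RPLD can be measured.

---

# Supplementary Material

## A. Proofs

In each proof, $q$ is the allocation claimed to be optimal, $p\ne q$ is a competitor, and

$$
x_j=\nu_j(p)/\nu_j(q).
$$

**Proof of Theorem 1.** By (2), $x_j=q_j/p_j$. Applying $\log x\le x-1$ to $x$ and to $1/x$ gives $x-1\ge\log x\ge1-1/x$, with strict inequalities unless $x=1$. Average this over $x=x_1,\dots,x_J$ with weights $q_j$:

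$$
\max_jx_j-1\;\ge\;\sum_jq_jx_j-1\;\ge\;\sum_jq_j\log x_j\;>\;\sum_j(q_j-p_j)\;=\;0. \tag{5}
$$

Part (a): Here $\nu_j(q)\propto S_j\propto q_j$, so the ratio of the traces at $p$ and $q$ is $\sum_jq_jx_j>1$.

Part (b): Here the $q_j$ are equal, so the ratio of the determinants is $\prod_jx_j>1$.

Part (c): Here the $\nu_j(q)$ are equal, so the ratio of the largest eigenvalues is $\max_jx_j>1$. ∎

**Proof of Theorem 2.** Part (a): By (3), the trace is a positive combination of the sums $\sum_jS_{h,j}^2/p_{h,j}$, one for each block. Theorem 1(a) gives the unique minimizer of each.

Part (b): Under either condition, $S_{h,j}^2=a_hb_j$ for some positive $a_h$ and $b_j$. Put $w_h=M_ha_h/\sum_gM_ga_g$. Since $q_{h,j}=1/J$, (3) gives $x_j=\sum_hw_h/(Jp_{h,j})$. By concavity of the logarithm,

$$
\sum_j\log x_j\;\ge\;\sum_hw_h\sum_j\log\frac1{Jp_{h,j}}\;>\;0,
$$

because the inner sum is zero for a balanced block and, by (5), positive for any other block. Thus $\prod_jx_j>1$.

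Part (c): By part (b), some $x_j$ exceeds 1. Under WBH the $\nu_j(q)$ are equal, so $\max_j\nu_j(p)>\max_j\nu_j(q)$. ∎

**Proof of Theorem 3.** By (1), the eigenvalues are $(J/C)\,S_j^2C_j/\pi_j$. This is (2) with $S_j\sqrt{C_j}$, $C$ and $\pi$ in place of $S_j$, $N$ and $p$. The proof of Theorem 1 applies, with the final "$=0$" in (5) replaced by "$\ge0$". ∎

**Proof of Proposition 1.** Take any positive $\mathbf t$, let $q$ be given by (4), and put

$$
w_h=M_h\Bigl(\sum_lS_{h,l}t_l\Bigr)^2,\qquad u_j=\sum_hw_hq_{h,j}=t_j(\mathbf G\mathbf t)_j .
$$

Since $M_hS_{h,j}^2=w_hq_{h,j}^2/t_j^2$, (3) gives

$$
\nu_j(q)=\frac J{N^2}\,\frac{u_j}{t_j^2},\qquad
x_j=\sum_h\frac{w_hq_{h,j}}{u_j}\cdot\frac{q_{h,j}}{p_{h,j}} .
$$

The weights $w_hq_{h,j}/u_j$ sum to 1 over $h$. Concavity of the logarithm, followed by (5) in each block where $p$ and $q$ differ, yields

$$
\sum_ju_j\log x_j\;\ge\;\sum_hw_h\sum_jq_{h,j}\log\frac{q_{h,j}}{p_{h,j}}\;>\;0. \tag{6}
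$$

Here we use that (5), with $x_j=q_j/p_j$, holds for any two distinct positive probability vectors.

Part (a): On the positive orthant, the function $\frac12\mathbf t^{\mathrm T}\mathbf G\mathbf t-\sum_j\log t_j$ is at least $\sum_j(\frac12G_{jj}t_j^2-\log t_j)$. Each summand is bounded below and tends to infinity as $t_j\to0$ or $t_j\to\infty$. The function therefore has a minimizer, at which $(\mathbf G\mathbf t)_j=1/t_j$ for all $j$. For any such $\mathbf t$, every $u_j$ equals 1, and (6) says that $\prod_jx_j>1$.

Part (b): Let $\mathbf t$ maximize $\mathbf t^{\mathrm T}\mathbf G\mathbf t$ on the unit sphere. Replacing its entries by their absolute values cannot decrease this form, so we may take $\mathbf t\ge0$. Then $\rho\mathbf t=\mathbf G\mathbf t$ has positive entries, so $\mathbf t$ is positive. Now $u_j=\rho t_j^2$, and every $\nu_j(q)$ equals $J\rho/N^2$. By (6), some $x_j$ exceeds 1, so $\max_j\nu_j(p)>J\rho/N^2$. ∎

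**Zero variances.** The allocations in Theorems 1–3 remain optimal, though possibly not unique, when some variances vanish. In that case a term with zero variance is read as zero, and an allocation formula that reads $0/0$ imposes no restriction.

To see this, add $\varepsilon>0$ to every standard deviation, which preserves WBH and BBH. Let $\psi$ be the original criterion, $\psi_\varepsilon$ the perturbed one, and $q^\varepsilon$ the optimum for $\psi_\varepsilon$. For every feasible positive $p$,

$$
\psi(q^\varepsilon)\le\psi_\varepsilon(q^\varepsilon)\le\psi_\varepsilon(p).
$$

Wherever the variance is positive, the entry of $q^\varepsilon$ converges to the corresponding entry of $q$, which is positive. Letting $\varepsilon\to0$ gives $\psi(q)\le\psi(p)$. ∎
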